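# Differentially Private Distance Queries on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) data structures for sums of distances when the coordinates of the data do not commute. Liu, Hu, Reneau, Song and Liu answer $\ell_1$, $\ell_2$ and $\ell_p^p$ distance queries on $n$ points of $[0,R]^d$ with additive error polynomial in $R$ and $\log n$. After exponentiation, their box is the set of diagonal matrices with eigenvalues in $[1,\kappa]$, where $\kappa=e^R$. Their $\ell_2$ distance becomes the affine-invariant Riemannian distance. We allow all positive definite matrices with eigenvalues in this range.

For fixed $d$ and large $n$, and up to powers of $\log\kappa$ and $\log n$, we prove three results on the purely additive error under $\epsilon$-DP.

- For $d\le 2$, the error remains $1/\epsilon$.
- For $d=3$, the optimal error is $\kappa^{1/4}/\epsilon$.
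- In general, the optimal error is $\kappa^{\lfloor d^2/8\rfloor/4}/\epsilon$. The exceptions are $d=6,10,14,\dots$, where our upper exponent exceeds this lower exponent by $1/8$.

The matrix $\ell_1$ and $\ell_p^p$ kernels also require error polynomial in $\kappa$ once $d\ge3$.

Our data structure splits each distance at the geodesic midpoint. Its analysis rests on an inequality that bounds how thick a triangle of positive definite matrices can be.

## 1 Introduction

We determine how the cost of privately releasing sums of matrix distances depends on the range of the eigenvalues. Let $\mathcal P$ be the set of real positive definite $d\times d$ matrices, and let
$$\mathcal B=\{x\in\mathcal P: I\preceq x\preceq e^RI\}.$$
For $x,y\in\mathcal P$, let $\mu(x,y)\in\mathbb R^d$ list the logarithms of the eigenvalues of $x^{-1}y$ in decreasing order. Then $\delta(x,y)=\|\mu(x,y)\|_2$ is the affine-invariant distance. It is a standard way to compare covariance matrices, and $3\times3$ diffusion tensors in medical imaging.

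**Problem 1 (DP Matrix Distance Query).** Given a private dataset $X\in\mathcal B^n$ and a kernel $K$, output an $\epsilon$-DP data structure $D_X:\mathcal B\to\mathbb R$ that approximates $y\mapsto\sum_{x\in X}K(x,y)$.

**Definition 1.1 (Additive Error).** The data structure has error $\mathcal E$ if, for all $X$ and $y$,
$$\mathbb E\Big|D_X(y)-\sum_{x\in X}K(x,y)\Big|\le\mathcal E .$$

For $x=\mathrm{diag}(e^{a})$ and $y=\mathrm{diag}(e^{b})$ we have $\|\mu(x,y)\|_p=\|a-b\|_p$. So the diagonal case of Problem 1 is the problem of Backurs et al. [BLM+24] and Liu et al. [LHRSL24]. The latter paper removes the multiplicative error of the former for $\ell_1$ and $\ell_p^p$. For $\ell_1$ it obtains error $O(\epsilon^{-1}Rd^{1.5}\log^{1.5}n)$.

Both papers treat one coordinate at a time. Every *pair* of positive definite matrices can also be diagonalized simultaneously, but the coordinates depend on the pair. We ask whether this is enough to keep the error polynomial in $R$. It is enough exactly when $d\le2$. Put
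$$\theta_d=\tfrac14\lfloor d^2/8\rfloor,\qquad \bar\theta_d=\begin{cases}0,& d\le2,\\ \tfrac18\lfloor d^2/4\rfloor,& d\ge3.\end{cases}$$
These numbers agree unless $d\in\{6,10,14,\dots\}$, in which case $\bar\theta_d=\theta_d+\frac18$.

**Theorem 1.2 (Informal Version of Theorems 3.9 and 4.4).** Fix $d$.

- **Upper bound.** There is an $\epsilon$-DP data structure for $\delta$ with error $\epsilon^{-1}e^{\bar\theta_dR}R^{O(1)}\sqrt{\log n}$.
- **Lower bound.** For $d\ge3$ and $n\ge e^{O(R)}/\epsilon$, every $\epsilon$-DP data structure for $\delta$ has error at least $\epsilon^{-1}e^{\theta_dR}R^{-O(1)}$.
- **Other kernels.** In the same regime, $\|\mu\|_p^p$ requires error $\epsilon^{-1}e^{(d-2)R/4}R^{-O(1)}$ for every $p\ge1$.

The Riemannian volume of $\mathcal B$ is $e^{\lfloor d^2/4\rfloor R/2}$, up to powers of $R$. Summing one noisy counter per unit cell produces noise of about the square root of this volume. For $d\ge3$, our error is its fourth root.

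The improvement comes from one observation: a trip from $I$ to $x$ is not much longer if it passes through the midpoint of $x$ and $y$ (Lemma 3.2). A data point therefore needs to contribute only to summaries stored at short detours, and these occupy a small part of the space.

**Related Work.** Appendix A discusses earlier work and the sources of the ideas we use.

**Organization.** Section 2 gives preliminaries and an overview. Section 3 builds the data structure. Section 4 proves the lower bound, and Section 5 concludes. Standard facts are collected in Appendix C.

| Reference | Data | Kernel | Ratio | Additive error |
|---|---|---|---|---|
| [LHRSL24] | diagonal | $\ell_1$ | $1$ | $\epsilon^{-1}$ |
| [LHRSL24] | diagonal | $\ell_2$ | $1+\alpha$ | $\alpha^{-1}\epsilon^{-1}$ |
| General query release on a net [Nik23, Fit26] | $\mathcal B$ | $\ell_2$ | $1$ | $\sqrt{n/\epsilon}$ |
| Theorem 3.9 | $\mathcal B$ | $\ell_2$ | $1$ | at most $\epsilon^{-1}e^{\bar\theta_dR}$ |
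| Theorem 4.4 | $\mathcal B$, $d\ge3$ | $\ell_2$ | $1$ | at least $\epsilon^{-1}e^{\theta_dR}$ |
| Theorem 4.4 | $\mathcal B$, $d\ge3$ | $\ell_1,\ \ell_p^p$ | $1$ | at least $\epsilon^{-1}e^{(d-2)R/4}$ |

*Table 1: Bounds for fixed $d$. Powers of $R$ and $\log n$ are omitted.*

## 2 Preliminaries

**Notation.** Throughout, $R\ge2$, $n\ge2$ and $0<\epsilon\le1$. Implicit constants depend only on $d$, and on $p$ where it appears. For matrices, $\|\cdot\|$ is the Frobenius norm.

The geodesic from $x$ to $y$ is $x\#_ty=x^{1/2}(x^{-1/2}yx^{-1/2})^tx^{1/2}$, and its midpoint is $x\#y$. We write $\log_zx=\log(z^{-1/2}xz^{-1/2})$, so that $\|\log_zx\|=\delta(z,x)$. Integrals over $\mathcal P$ use Riemannian volume.

We measure detours with the pseudometric $E$ (Fact C.2):
$$E(x,y)=\sum_{i<j}\big(\mu_i(x,y)-\mu_j(x,y)\big),\qquad E(x)=E(I,x),$$
$$\Delta_x(z)=E(z)+E(z,x)-E(x)\ \ge0 .$$

A family of smooth functions is *tame* on a set if, for each $k\ge0$, its derivatives of order $k$ are bounded there by $R^{C_k}$. The constant $C_k$ must be independent of $R$ and of the member of the family. Products and compositions of tame functions are tame.

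### 2.1 Differential Privacy

**Definition 2.1 (Pure Differential Privacy [DMNS06]).** An algorithm $M$ is $\epsilon$-DP if $\Pr[M(X)\in S]\le e^\epsilon\Pr[M(X')\in S]$ for every event $S$ and all $X,X'\in\mathcal B^n$ that differ in one entry.

**Definition 2.2 (Factorization Norm).** For a kernel $K$, let $\gamma_2(K)$ be the infimum of $\sup_x\|u_x\|\cdot\sup_y\|v_y\|$ over all representations $K(x,y)=\langle u_x,v_y\rangle$ in a Hilbert space.

Taking direct sums shows that $\gamma_2$ is countably subadditive.

### 2.2 The Data Structure of [LHRSL24]

On the line, if $z$ lies between $x$ and $y$, then $|x-y|=|x-z|+|z-y|$. Hence a count and a sum describe all the data in an interval to any query outside it. Liu et al. store these two numbers, with noise, at every node of a binary tree. Each data point writes to $O(\log n)$ nodes and each query reads $O(\log n)$ nodes. In dimension $d$ they use one tree per coordinate.

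### 2.3 High-Level Overview of Our Data Structure

We keep the idea of separating $x$ from $y$ at a point between them.

1. Our nodes are points $z\in\mathcal P$. The pair $(x,y)$ is handled by the nodes near $x\#y$.
2. At such a node, the kernel is a tame function of $\log_zx$ and $\log_zy$. Fourier modes in these coordinates replace the count and the sum.
3. The nodes with $\Delta_x(z)\le t$ have volume at most about $e^{t/4}$. At the midpoint, $\Delta_x+\Delta_y\le\lfloor d^2/4\rfloor R+O(1)$.
4. The error is the geometric mean of the volume written by $x$ and the volume read by $y$. This is about $e^{\lfloor d^2/4\rfloor R/8}$.

## 3 A Private Data Structure for Matrix Distances

### 3.1 Key Observation: Midpoints Are Short Detours

For $x\in\mathcal P$ and $s\in\mathbb R$, let $n_x(s)$ be the number of eigenvalues of $x$ that exceed $e^s$. Put $g(t)=t(d-t)$. Then
$$E(x)=\int g(n_x),\qquad \int(n_y-n_x)=\log\det y-\log\det x .$$

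The first lemma is a multiplicative form of the spectral shift bound of Hundertmark and Simon [HS02].

**Lemma 3.1.** If $x\preceq y$, then $E(x,y)\le\int g(n_y-n_x)$.

*Proof.* Write $x^{-1/2}yx^{-1/2}=\sum_ke^{\mu_k}e_ke_k^\top$ with orthonormal $e_k$ and $\mu_k\ge0$. Pass from $x$ to $y$ by adding the matrices $(e^{\mu_k}-1)x^{1/2}e_ke_k^\top x^{1/2}$ one at a time.

Let $\xi_k$ be the change in the counting function at step $k$. Interlacing gives $\xi_k\in\{0,1\}$, and comparing determinants gives $\int\xi_k=\mu_k$. Therefore
$$\int g(n_y-n_x)=\int\sum_{k<l}|\xi_k-\xi_l|\ge\sum_{k<l}|\mu_k-\mu_l|.\qquad\square$$

**Lemma 3.2 (Detour Bound).** For $x,y\in\mathcal B$ and $z=x\#y$,
$$\Delta_x(z)+\Delta_y(z)\le\lfloor d^2/4\rfloor R+O(1).$$

*Proof.* Let $c=x+y$ and $h=(x^{-1}+y^{-1})^{-1}$, so that $h\preceq x,y\preceq c$. Simultaneous diagonalization shows that $z=c\#h$ and $\det x\det y=\det c\det h$.

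Fact C.2 gives $2E(z)\le E(c)+E(h)$. Also $E(x,z)+E(z,y)=E(x,y)$. Thus
$$\Delta_x(z)+\Delta_y(z)\le\big[E(c)+E(h)-E(x)-E(y)\big]+E(x,y).\tag{3.1}$$
We bound the two terms using
$$a=n_x+n_y,\qquad b=n_c+n_h,\qquad v=n_x-n_y,\qquad w=n_c-n_h .$$

**Part I.** The determinant identity gives $\int(a-b)=0$. So the bracket in (3.1) equals $\frac12\int(a^2-b^2+v^2-w^2)$.

Apply the same identity to $x'=x+e^sI$ and $y'=y+e^sI$. We have $x'+y'\succeq c+e^sI$ and $(x'^{-1}+y'^{-1})^{-1}\succeq\frac12(h+e^sI)$. Hence
$$\det(x+e^sI)\det(y+e^sI)\ge2^{-d}\det(c+e^sI)\det(h+e^sI).$$
For every matrix in $\mathcal P$ we have $\log\det(x+e^sI)=sd+\int_s^\infty n_x+O(1)$. It follows that $\int_s^\infty(a-b)\ge-O(1)$, and so $\int_{-\infty}^s(a-b)\le O(1)$, uniformly in $s$.

The function $a+b$ is a sum of $4d$ indicators of half-lines $(-\infty,s)$. Therefore $\int(a-b)(a+b)\le O(1)$, and the bracket is at most
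$$\tfrac12\int(v^2-w^2)+O(1).$$

**Part II.** Let $\mu=\mu(x,y)$. Both $\mu(x,c)$ and $\mu(h,y)$ have entries $\log(1+e^{\mu_i})$. Both $\mu(y,c)$ and $\mu(h,x)$ have entries $\log(1+e^{-\mu_i})$. The first expression increases with $\mu_i$, the second decreases, and their difference is $\mu_i$. Hence
$$E(x,y)=\tfrac12\big[E(x,c)+E(h,y)\big]+\tfrac12\big[E(y,c)+E(h,x)\big].$$
Lemma 3.1 and the concavity of $g$ give
$$E(x,y)\le\int\Big[g\big(\tfrac{w-v}2\big)+g\big(\tfrac{w+v}2\big)\Big]=\int\Big[wd-\tfrac12(w^2+v^2)\Big].$$

Adding the two parts bounds (3.1) by $\int w(d-w)+O(1)$. The function $w$ is integer-valued and vanishes outside $[-\log2,R+\log2]$. $\square$

Next we show that short detours are rare. Let $\mathcal Z=\{z:\delta(I,z)\le\sqrt dR+1\}$. This ball contains the $1$-neighborhood of $\mathcal B$.

**Lemma 3.3 (Volume of Short Detours).** For $x\in\mathcal B$ and $t\ge0$, the set $\{z\in\mathcal Z:\Delta_x(z)\le t\}$ has volume at most $R^{O(1)}e^{t/4}$.

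*Proof.* Let $\Xi$ be the function in Fact C.3. On the given set, $\Xi(I,z)\Xi(z,x)\ge e^{-(t+E(x))/4}$. Since $\mathcal Z$ is invariant under rotations,
$$\int_{\mathcal Z}\Xi(I,z)\Xi(z,x)\,dz=\Xi(I,x)\int_{\mathcal Z}\Xi(I,z)^2\,dz\le R^{O(1)}e^{-E(x)/4}.$$
The last step holds because the volume density in polar coordinates is $O(e^{E(z)/2})$. $\square$

### 3.2 Separating the Data Point from the Query

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

Call a function $f$ on symmetric matrices *admissible* if it is smooth, depends only on the eigenvalues, and is tame on balls of radius $O(R)$ about $0$. Put $K_f(x,y)=f(\mathrm{diag}\,\mu(x,y))$.

**Lemma 3.4 (Smoothness Near a Geodesic).** There is $r=R^{-O(1)}\le\frac12$ such that, for admissible $f$ and $t\in[0,1]$, the function
$$F(a,b)=\chi\big(\delta(I,e^a\#_te^b)/r\big)\,K_f(e^a,e^b)$$
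of two symmetric matrices is tame on $\|a\|,\|b\|\le6\sqrt dR$.

*Proof.* For symmetric $m$ and $a$, let $\Lambda(m,a)=\log(e^{-m/2}e^ae^{-m/2})$. Let $\omega(u)=(u/2)\coth(u/2)$. Differentiating the logarithm in an eigenbasis shows that $a(s)=\Lambda(sm,a)$ solves
$$\dot a=-\omega(\mathrm{ad}_a)\,m,\qquad\text{where }\mathrm{ad}_am=am-ma.\tag{3.2}$$

*The map $\Lambda$ is tame for small $m$.* Fix a real symmetric $a_0$ of norm $O(R)$. The operator $\mathrm{ad}_{a_0}$ is self-adjoint, with spectrum in an interval $[-O(R),O(R)]$. The function $\omega$ is holomorphic for $|\mathrm{Im}\,u|<2\pi$, and it is $O(R)$ on the contour at distance $1$ from this interval.

By Cauchy's formula, $\omega(\mathrm{ad}_a)$ is holomorphic and of norm $O(R^2)$ on the complex ball $\|a-a_0\|\le\frac14$. Solving (3.2) for unit time extends $\Lambda$ holomorphically to $\|m\|\le c_0R^{-2}$, $\|a-a_0\|\le\frac18$, with values in that ball. Here $c_0>0$ is a constant. By Cauchy's estimates, $\Lambda$ is tame for real $\|m\|\le c_0R^{-2}/2$ and $\|a\|=O(R)$.

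*The point on the geodesic is tame.* The function $m(a,b)=\log(e^a\#_te^b)$ is smooth everywhere. Congruence by $e^{-m/2}$ takes the pair $(e^a,e^b)$ to $(e^{-tL},e^{(1-t)L})$, where $L$ has spectrum $\mu(e^a,e^b)$. Hence, at $m=m(a,b)$,
$$G(m,a,b):=(1-t)\Lambda(m,a)+t\Lambda(m,b)=0,\qquad L=\Lambda(m,b)-\Lambda(m,a).$$
By (3.2), $-\partial_mG(0,a,b)=(1-t)\omega(\mathrm{ad}_a)+t\omega(\mathrm{ad}_b)$. This operator dominates the identity, since $\omega\ge1$ on $\mathbb R$.

As $G$ is tame, we can choose $r=R^{-O(1)}\le\min\{\frac12,c_0R^{-2}/4\}$ so that $(\partial_mG)^{-1}$ has operator norm at most $2$ for $\|m\|\le2r$. By implicit differentiation, each derivative of $m(a,b)$ is a fixed polynomial in the entries of $(\partial_mG)^{-1}$ and the derivatives of $G$. So $m(a,b)$ is tame wherever $\|m(a,b)\|\le2r$.

On that set $F=\chi(\|m\|/r)f(L)$ is tame, and outside it $F$ vanishes. $\square$

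**Lemma 3.5 (From Detours to Factorizations).** Let $f$ be admissible, $t\in[0,1]$, $\mathcal X,\mathcal Y\subseteq\mathcal B$ and $0\le\tau=O(R)$. Suppose that
$$\Delta_x(x\#_ty)+\Delta_y(x\#_ty)\le\tau$$
for all $(x,y)\in\mathcal X\times\mathcal Y$ with $K_f(x,y)\ne0$. Then $\gamma_2(K_f|_{\mathcal X\times\mathcal Y})\le R^{O(1)}e^{\tau/8}$.

*Proof.* By invariance,
$$F(\log_zx,\log_zy)=\chi\big(\delta(z,x\#_ty)/r\big)K_f(x,y).$$
This vanishes for $z\notin\mathcal Z$, because $x\#_ty\in\mathcal B$. Let $c_r=\int\chi(\delta(z,I)/r)\,dz\ge R^{-O(1)}$. Then
$$K_f(x,y)=c_r^{-1}\int_{\mathcal Z}F(\log_zx,\log_zy)\,dz .$$

The functions $\Delta_x$ and $\Delta_y$ are $O(1)$-Lipschitz. So $\Delta_x(z)+\Delta_y(z)\le\tau'$ wherever the integrand is nonzero, for some $\tau'=\tau+O(1)$. We may therefore multiply the integrand by
$$\sum_{i=0}^{\lfloor\tau'\rfloor}\mathbf 1[i\le\Delta_x(z)<i+1]\;\mathbf 1[\Delta_y(z)\le\tau'-i].$$

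Both arguments of $F$ have norm at most $3\sqrt dR$. By Lemma 3.4 and Fact C.4, on this range $F(a,b)=\sum_kc_k\alpha_k(a)\beta_k(b)$, with $|\alpha_k|,|\beta_k|\le1$ and $\sum_k|c_k|\le R^{O(1)}$.

The term $(i,k)$ of the resulting sum is $c_k/c_r$ times the inner product, in $L^2(\mathcal Z)$, of
$$\alpha_k(\log_zx)\,\mathbf 1[i\le\Delta_x(z)<i+1]\qquad\text{and}\qquad\beta_k(\log_zy)\,\mathbf 1[\Delta_y(z)\le\tau'-i].$$
By Lemma 3.3, their norms are at most $R^{O(1)}e^{i/8}$ and $R^{O(1)}e^{(\tau'-i)/8}$. Summing over $i$ and $k$ proves the lemma. $\square$

**Lemma 3.6 (Factorization of the Distance).** On $\mathcal B\times\mathcal B$ we have $\gamma_2(\delta)\le R^{O(1)}e^{\bar\theta_dR}$.

*Proof.* Let $f(L)=\|L\|(1-\chi(\|L\|))$, which is admissible. For $u\ge0$ let $\phi(u)=u(\chi(u)-\chi(2u))$, which is supported in $[\frac12,2]$. Then
$$\delta=K_f+\sum_{j\ge0}2^{-j}\phi(2^j\delta).$$

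**Part I: nearby pairs.** We show that $\gamma_2(\phi(2^j\delta))=O(1)$. Take a maximal $2^{-j}$-separated set of centers in $\mathcal B$, and assign each $x$ to a nearest center $z$. The kernel vanishes unless $\delta(z,y)\le3\cdot2^{-j}$. By a volume argument, each $y$ has $O(1)$ such centers.

Use the coordinates $a=2^j\log_zx$ and $b=2^j\log_zy$. The function $\delta(e^a,e^b)^2$ is smooth, and it and its gradient vanish at the origin. So on bounded sets, the derivatives of $4^j\delta(e^{2^{-j}a},e^{2^{-j}b})^2$ are bounded uniformly in $j$. The function $\phi(\sqrt{\cdot})$ is smooth.

Fact C.4 now gives an expansion $\sum_kc_k\alpha_k(a)\beta_k(b)$ of the kernel with $\sum_k|c_k|=O(1)$. The expansion is the same at every center. Each term is an inner product of vectors indexed by the centers. The vector of $x$ has one nonzero entry and that of $y$ has $O(1)$, all bounded by $1$. This proves the claim, so the sum over $j$ contributes $O(1)$.

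**Part II: distant pairs, $d\ne2$.** Apply Lemma 3.5 to $f$, with $t=\frac12$ and the value of $\tau$ from Lemma 3.2.

**Part III: distant pairs, $d=2$.** Now $E(x,y)$ is a constant multiple of the distance between $x/\sqrt{\det x}$ and $y/\sqrt{\det y}$ in the hyperbolic plane. Consider the point of the geodesic from $x$ to $y$ whose $E$-distance from $x$ is $\frac12(E(x,y)+E(x)-E(y))$. Hyperbolic triangles are uniformly thin, so this point is within $O(1)$ of both other sides of the triangle $I,x,y$. Thus $\Delta_x+\Delta_y=O(1)$ there.

Split $\mathcal B\times\mathcal B$ according to $i=\lfloor E(x)\rfloor$ and $j=\lfloor E(y)\rfloor$. Split $f$ into $O(R)$ admissible pieces by a partition of unity in the eigenvalue gap, chosen constant near gap zero. Piece $l$ is supported where $|E(x,y)-l|\le1$.

For each $(i,j,l)$, let $t$ be $(l+i-j)/(2l)$ clipped to $[0,1]$, with $t=0$ if $l=0$. Then $x\#_ty$ is within $E$-distance $O(1)$ of the point above. So Lemma 3.5 applies with $\tau=O(1)$. Summing the $O(R^3)$ pieces gives $R^{O(1)}$. $\square$

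### 3.3 The Data Structure

The Riemannian length element $\|x^{-1/2}\,dx\,x^{-1/2}\|$ is at most $\|dx\|$ on the convex set $\mathcal B$. So $\delta(x,y)\le\|x-y\|$ there, and $\mathcal B$ has a $1/n$-net $\mathcal N$ of size $2\le N\le(ne^R)^{O(1)}$. Let $\bar x$ denote a net point nearest to $x$.

By Lemma 3.6, there are public finite-dimensional vectors with
$$\delta(x,y)=\langle u_x,v_y\rangle,\qquad\|u_x\|\le1,\qquad\|v_y\|\le\gamma:=R^{O(1)}e^{\bar\theta_dR}\qquad(x,y\in\mathcal N).$$
Gaussian noise alone would give only approximate privacy. We obtain pure privacy by also adding Laplace noise in a few random directions.

**Algorithm 1 (Matrix Distance Query).**

**Init**$(X,\epsilon)$:

1. Set $\sigma=C\epsilon^{-1}\sqrt{\log N}$, for a large absolute constant $C$.
2. Draw a standard Gaussian vector $G$.
3. For each $z\in\mathcal N$, independently draw $B_z\sim\mathsf{Bernoulli}(1/N)$ and $L_z\sim\mathsf{Laplace}(1)$.
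4. Release $S=\sum_{x\in X}u_{\bar x}+\sigma\big(G+\sum_{z\in\mathcal N}B_zL_zu_z\big)$.

**Query**$(y)$: return $\langle S,v_{\bar y}\rangle$.

### 3.4 Privacy Guarantee

**Lemma 3.7 (Differential Privacy).** Algorithm 1 is $\epsilon$-DP.

*Proof.* Fix $z\in\mathcal N$. Since $\|u_z\|\le1$, we can realize $G$ as $G_0u_z+G'$. Here $G_0$ is a standard Gaussian scalar, and $G'$ is an independent Gaussian with covariance $I-u_zu_z^\top$. The noise is then $\sigma(G_0+B_zL_z)u_z$ plus an independent vector. Adding $\pm u_z$ to $S$ amounts to shifting the scalar $G_0+B_zL_z$ by $\pm1/\sigma$.

This scalar has density $\pi=(1-1/N)\varphi+q/N$, where $\varphi$ is the Gaussian density and $q$ is its convolution with the Laplace density. We have $|q'|\le q$, so $q(t)\ge q(0)e^{-|t|}$.

Hence there is $1\le t_0=O(\sqrt{\log N})$ such that $|t|\varphi(t)\le q(t)/N$ for $|t|>t_0$. For those $t$ we get $|\pi'|\le2\pi$. For the remaining $t$ we get $|\pi'|\le t_0\pi$.

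So $\log\pi$ is $O(\sqrt{\log N})$-Lipschitz. For large $C$, one shift changes probabilities by a factor of at most $e^{\epsilon/2}$. Replacing a data point makes two such shifts. $\square$

### 3.5 Error Guarantee

**Lemma 3.8 (Error Guarantee).** Algorithm 1 has error at most $2+\sqrt3\,\sigma\gamma$.

*Proof.* Rounding changes each of the $n$ distances by at most $2/n$. The noise in an answer has mean zero and variance
$$\sigma^2\Big(\|v_{\bar y}\|^2+\frac2N\sum_{z\in\mathcal N}\langle u_z,v_{\bar y}\rangle^2\Big)\le3\sigma^2\gamma^2.\qquad\square$$

**Theorem 3.9 (DP Matrix Distance Query).** For each fixed $d$, there is an $\epsilon$-DP data structure for $\delta$ on $\mathcal B$ with error at most
$$\epsilon^{-1}e^{\bar\theta_dR}R^{O(1)}\sqrt{\log n}.$$

*Proof.* Privacy is Lemma 3.7. The error bound follows from Lemma 3.8, since $\log N=O(R+\log n)$. $\square$

**Remark 3.10 (Other Kernels).** The same proof, with a net finer by a factor $R^{O(1)}$, covers every admissible kernel. Examples are $\|\mu\|_p^p$ for even $p$, and $e^{-\delta^2/\beta^2}$ for every bandwidth $\beta\ge1$.

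## 4 Lower Bound

Let $d\ge3$. We treat two cases together, each with an integer $s\ge1$ and $k=d-2s\ge1$.

- **Case A.** The kernel is $K=\|\mu\|_p$ with $1<p<\infty$, and $s$ satisfies $|d-4s|\le2$. Then $sk=(d^2-(d-4s)^2)/8=\lfloor d^2/8\rfloor$.
- **Case B.** The kernel is $K=\|\mu\|_p^p$ with $1\le p<\infty$, and $s=1$. Then $sk=d-2$.

In both cases $K$ is bounded by $R^{O(1)}$ on $\mathcal B\times\mathcal B$. It is also $R^{O(1)}$-Lipschitz there (Fact C.1).

### 4.1 The Hard Instance

For $s$-dimensional subspaces $U,V\subset\mathbb R^d$, define two matrices in $\mathcal B$. The matrix $x_U$ equals $1$ on $U$ and $e^R$ on $U^\perp$. The matrix $y_V$ equals $e^R$ on $V$ and $1$ on $V^\perp$.

Put $\lambda=\sinh(R/2)$. For $M\in\mathbb R^{s\times s}$ with singular values $\sigma_i(M)$, let
$$\Theta(M)=2\sum_{i=1}^s\big(2\,\mathrm{arcsinh}\,\sigma_i(M)\big)^p .$$
Let $\Phi=(kR^p+\Theta)^{1/p}$ in Case A, and $\Phi=kR^p+\Theta$ in Case B.

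**Lemma 4.1.** Let $\eta>0$ be sufficiently small. Let $P,Q\in\mathbb R^{s\times s}$ and $S,T\in\mathbb R^{k\times s}$ have entries of size $O(\eta)$. Let $U$ and $V$ be the column spaces of
$$\mathsf U=\begin{pmatrix}I_s\\S\\P^\top\end{pmatrix},\qquad\mathsf V=\begin{pmatrix}Q\\T\\I_s\end{pmatrix}.$$
Then
$$\big|K(x_U,y_V)-\Phi\big(\lambda(P+Q+S^\top T)\big)\big|\le R^{O(1)}\eta .$$

*Proof.* Let $c_1,\dots,c_s$ be the cosines of the principal angles between $U$ and $V$. The space splits orthogonally into $s$ planes, each spanned by a pair of principal vectors, and a $k$-dimensional complement.

On the complement, $x_U^{-1}y_V=e^{-R}I$. On the $i$-th plane, $x_U^{-1}y_V$ has determinant $1$ and trace
$$e^{-R}\big(2e^R+(e^R-1)^2c_i^2\big)=2+4\lambda^2c_i^2 .$$
So $\mu(x_U,y_V)$ consists of $k$ copies of $-R$ and the numbers $\pm2\,\mathrm{arcsinh}(\lambda c_i)$.

We have $\mathsf U^\top\mathsf V=P+Q+S^\top T$, and both Gram matrices are $I_s+O(\eta)$. Thus $c_i=(1+O(\eta))\,\sigma_i(P+Q+S^\top T)$. Finally, $u\mapsto\mathrm{arcsinh}(e^u)$ is $1$-Lipschitz. $\square$

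The next lemma shows that $\Phi$ has a non-negligible component at frequencies of full rank.

**Lemma 4.2 (Test Function).** There is a smooth, compactly supported $\nu:\mathbb R^{s\times s}\to\mathbb R$, independent of $R$, such that for all large $R$,
$$\|\nu\|_1=1,\qquad|\hat\nu(\Omega)|=O(|\det\Omega|^{k/2}),\qquad\Big|\int\nu\Phi\Big|\ge R^{-O(1)}.$$

*Proof.* Let $\mathcal D=\det(\partial/\partial M_{ij})^k$, a differential operator homogeneous of order $sk$. The function $\Theta$ is analytic on a small ball around $I_s$, and $\nabla\Theta(I_s)$ is a positive multiple of $I_s$. Therefore
$$\mathcal D\big[(\Theta-\Theta(I_s))^{sk}\big](I_s)=(sk)!\,\big(\det\nabla\Theta(I_s)\big)^k\ne0 .$$
So there is a least $j\ge1$ for which $\mathcal D(\Theta^j)$ is not identically zero on the ball.

Choose a smooth $\psi$ supported in the ball with $\int\psi\,\mathcal D(\Theta^j)\ne0$. Let $\nu=\mathcal D\psi$, with $\psi$ scaled so that $\|\nu\|_1=1$. Then $|\hat\nu(\Omega)|=|\det\Omega|^k|\hat\psi(\Omega)|$. This gives the second property, because $\hat\psi$ decays rapidly.

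Integration by parts gives $\int\nu\Theta^i=0$ for $0\le i<j$, and $\int\nu\Theta^j\ne0$. In Case A, the binomial series gives
$$\int\nu\Phi=(kR^p)^{1/p-j}\Big[\binom{1/p}{j}\int\nu\Theta^j+O(R^{-p})\Big],$$
and the binomial coefficient is nonzero because $0<1/p<1$.

In Case B, $\Theta$ is analytic on $(0,\infty)$ and is not a polynomial. So $j=1$, and $\int\nu\Phi=\int\nu\Theta$ is a nonzero constant. $\square$

**Lemma 4.3 (Robust Factorization Bound).** For large $R$ there is $\eta_0\ge R^{-O(1)}$ with the following property. If $|\langle u_x,v_y\rangle-K(x,y)|\le\eta_0$ on $\mathcal B\times\mathcal B$, with $u$ and $v$ measurable, then
$$\sup_x\|u_x\|\cdot\sup_y\|v_y\|\ge R^{-O(1)}e^{skR/4}.$$

*Proof.* Let $\eta_0=\frac14|\int\nu\Phi|$. Choose $\eta=R^{-O(1)}\le1/(6k)$ so that the error in Lemma 4.1 is at most $\eta_0$. Let the entries of $P,S,T$ range over $[-\eta,\eta]$, and those of $Q$ over $[-3\eta,3\eta]$. Define
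$$W(S,P;T,Q)=\nu\big(\lambda(P+Q+S^\top T)\big),\qquad J=\int W\cdot\langle u_{x_U},v_{y_V}\rangle .$$

*Lower bound on $|J|$.* Fix $P,S,T$. For large $R$, the range of $Q$ contains the whole support of $W$. Also $\langle u_{x_U},v_{y_V}\rangle$ is within $2\eta_0$ of $\Phi(\lambda(P+Q+S^\top T))$. Integrating over $Q$ first gives
$$|J|\ge(2\eta)^{2ks+s^2}\lambda^{-s^2}(4\eta_0-2\eta_0)\ge R^{-O(1)}\lambda^{-s^2}.$$

*Upper bound on $|J|$.* Regard $W$ as an integral operator on $L^2(\mathbb R^{k\times s}\times\mathbb R^{s\times s})$. Take Fourier transforms in $P$ and $Q$. At frequency $\Omega$, the operator acts on the remaining variable with kernel
$$\lambda^{-s^2}\hat\nu(\Omega/\lambda)\,e^{i\langle S\Omega,T\rangle}.$$
The map $S\mapsto S\Omega$ has Jacobian $|\det\Omega|^k$. By Plancherel's theorem, the kernel $e^{i\langle S\Omega,T\rangle}$ therefore has operator norm $O(|\det\Omega|^{-k/2})$. Lemma 4.2 now gives $\|W\|_{\mathrm{op}}=O(\lambda^{-s^2-sk/2})$.

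The vector $u_{x_U}$ depends only on $(S,P)$, and $v_{y_V}$ only on $(T,Q)$. Both ranges have volume at most $1$. Hence
$$|J|\le\|W\|_{\mathrm{op}}\,\sup\|u_x\|\,\sup\|v_y\|.$$
Comparing the two bounds proves the lemma, since $\lambda\ge e^{R/2}/4$. $\square$

### 4.2 From Factorizations to Privacy

**Theorem 4.4 (Lower Bound).** Fix $d\ge3$ and $p$. There is a constant $C$ such that, for $R\ge C$ and $n\ge e^{CR}/\epsilon$, every $\epsilon$-DP data structure on $\mathcal B$ has error at least

- $\epsilon^{-1}e^{\theta_dR}R^{-C}$ for the kernel $\|\mu\|_p$ with $1<p<\infty$, and in particular for $\delta$;
- $\epsilon^{-1}e^{(d-2)R/4}R^{-C}$ for the kernel $\|\mu\|_p^p$ with $1\le p<\infty$.

*Proof.* Let the error be $\mathcal E$. We may assume that $\mathcal E\le e^{skR/4}/\epsilon$.

Run five independent copies and answer each query by the median. The result is $5\epsilon$-DP. Its error exceeds $t$ with probability at most $10(\mathcal E/t)^3$, so its root mean squared error is $O(\mathcal E)$.

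Choose a net $\mathcal N\subset\mathcal B$ of size $e^{O(R)}$ such that rounding both arguments changes $K$ by at most $\eta_0/2$. Let $L$ be an integer with $L|\mathcal N|\le n$, to be fixed below. Draw $h\in\{0,\dots,L-1\}^{\mathcal N}$ uniformly. Form a dataset with $h_x$ copies of each $x\in\mathcal N$, padded to size $n$ with copies of $I$.

Let $\mathbb P_h$ be the law of the answers on $\mathcal N$. Let $b_y(h)=O(\mathcal E)$ be the bias of the answer at $y$. On the joint probability space of $h$ and the answers, define
$$u_x=\frac{d\mathbb P_{h+e_x}}{d\mathbb P_h}-1,\qquad v_y=\text{the signed error of the answer at }y .$$
Privacy gives $|u_x|\le e^{5\epsilon}-1=O(\epsilon)$. Accuracy gives $\|v_y\|_{L^2}=O(\mathcal E)$. Passing from $h$ to $h+e_x$ replaces one copy of $I$ by $x$, so
$$\mathbb E[u_xv_y\mid h]=K(x,y)-K(I,y)+b_y(h+e_x)-b_y(h).$$

When we average over $h_x$, the bias terms telescope to $O(\mathcal E/L)$. Some $L\le e^{O(R)}/\epsilon$ makes this at most $\eta_0/2$, and this choice is allowed when $C$ is large.

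Extend $u$ and $v$ to $\mathcal B$ by rounding. Then $\mathbb E[u_xv_y]+K(I,\bar y)$ is within $\eta_0$ of $K(x,y)$, where $\bar y$ is the rounding of $y$. This kernel has a measurable factorization of cost $O(\epsilon\mathcal E)+R^{O(1)}$. Lemma 4.3 gives
$$O(\epsilon\mathcal E)+R^{O(1)}\ge R^{-O(1)}e^{skR/4}.$$
For large $R$, this proves both statements. $\square$

**Remark 4.5 (Comparing with Prior Work).** Take $\epsilon=1$ and $R=(\log n)/C$. On diagonal $3\times3$ matrices, [LHRSL24] answers $\ell_1$ queries with error $O(\log^{2.5}n)$. On all $3\times3$ matrices with the same eigenvalue range, every private data structure has error $n^{\Omega(1)}$.

Some exponential lower bound on $n$ is necessary in Theorem 4.4, because always answering zero has error $nR^{O(1)}$.

## 5 Concluding Remarks

For the affine-invariant distance, purely additive error polynomial in $R$ and $\log n$ is possible if and only if $d\le2$. For larger $d$ the error grows as a power of the eigenvalue ratio $\kappa$. The power is $1/4$ for $d=3$, $1/2$ for $d=4$ and $3/4$ for $d=5$. We determine it for every $d$ except $6,10,14,\dots$, and to within $1/8$ for those.

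## Appendix A. Related Work

**Private distance queries.** Huang and Roth [HR14] release distance sums in $\ell_1$. They handle general metrics by embedding, at the cost of a logarithmic multiplicative error. The papers [BLM+24, LHRSL24] give tree-based structures for $\ell_p$ spaces. General mechanisms for linear queries [Nik23, Fit26] apply to a net of $\mathcal B$, with error bounds that grow as $\sqrt n$.

**Privacy on manifolds.** The papers [RBS21, UVM22, JCH26] privately release Fréchet means or variances of manifold-valued data, including positive definite matrices. Problem 1 asks for an entire distance-sum function.

**Factorization mechanisms.** The link between $\gamma_2$ and private error is well established [NTZ13, ENU20]. Nikolov, Talwar and Zhang [NTZ13] also showed that, for mean squared error on a finite universe, pure privacy costs only polylogarithmic factors more than approximate privacy. Lemma 3.7 and the reduction in Theorem 4.4 are short proofs of the forms we need. We do not claim these principles as new.

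**Harmonic analysis.** The qualitative contrast between $d=2$ and $d=3$ reflects a known contrast for Schur multipliers. Rank-one groups are weakly amenable [CH89], whereas multipliers on $SL_3$ are rigid [Laf08, LdlS11]. The case $d=3$ of Lemma 4.3 is a version of Lafforgue's estimate, so exponential growth in itself can be anticipated from his work. Factoring through points on geodesics in thin triangles is the idea behind Ozawa's theorem on hyperbolic groups [Oza08].

To our knowledge, the detour bound, the resulting upper bound in higher rank, and the lower bound with exponent quadratic in $d$ are new.

## Appendix B. Limitations and Future Work

**Limitations.** The dimension is fixed, and the exponents in $R^{O(1)}$ depend on it. Algorithm 1 uses a net of size $(ne^R)^{O(1)}$, so it does not have the fast running times of [LHRSL24]. For $\ell_1$ and $\ell_p^p$, we do not claim that our lower bound is tight.

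**Future Work.** The gap for $d=6,10,14,\dots$ remains open. The case $d=2$ suggests closing it by choosing a splitting point other than the midpoint.

## Appendix C. Basic Facts

**Fact C.1 ([Bha07, Chapters 4 and 6]).** Congruences $x\mapsto gxg^\top$ with $g$ invertible preserve $\mu$ and volume, and they commute with $\#_t$. Any two matrices in $\mathcal P$ are diagonalized by a common congruence. The operation $\#_t$ is monotone in both arguments, so it preserves $\mathcal B$. By the min-max principle, $\|\mu(x,y)-\mu(x',y)\|_\infty\le\delta(x,x')$, and likewise in $y$.

**Fact C.2.** The function $E$ is a pseudometric, $E=O(\delta)$, and $2E(x\#y)\le E(x)+E(y)$.

*Proof.* Symmetry and the bound $E=O(\delta)$ are immediate. In terms of exterior powers,
$$E(x,y)=2\sum_{k=1}^{d-1}\log\min\{t:\wedge^ky\preceq t\wedge^kx\}-(d-1)\log\frac{\det y}{\det x}.$$
This formula gives the triangle inequality. For the last claim, note that $\wedge^k(x\#y)=(\wedge^kx)\#(\wedge^ky)$. Monotonicity gives $\lambda_{\max}(A\#B)^2\le\lambda_{\max}(A)\lambda_{\max}(B)$, and $\det(x\#y)^2=\det x\det y$. $\square$

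**Fact C.3 (Harish-Chandra; see [GV88, Chapters 2–4]).** In polar coordinates $z=k\,\mathrm{diag}(e^u)k^\top$, with $k\in SO(d)$ and $u$ decreasing, volume has density proportional to $\prod_{i<j}\sinh\frac{u_i-u_j}2$. The basic spherical function $\Xi(x,y)$ is symmetric, depends only on $\mu(x,y)$, and satisfies
$$e^{-E(x,y)/4}\le\Xi(x,y)\le(2+E(x,y))^{O(1)}e^{-E(x,y)/4},$$
$$\int_{SO(d)}\Xi(kzk^\top,x)\,dk=\Xi(I,z)\,\Xi(I,x),$$
where $dk$ is Haar probability measure.

**Fact C.4.** Let $F(a,b)$ be a smooth function of $D$ real variables in total, and let $\rho\ge1$. Suppose its derivatives of order at most $D+1$ are bounded by $\Gamma$ on $\|a\|,\|b\|\le2\rho$. Then on $\|a\|,\|b\|\le\rho$,
$$F(a,b)=\sum_kc_k\alpha_k(a)\beta_k(b),\qquad|\alpha_k|,|\beta_k|\le1,\qquad\sum_k|c_k|=O_D(\Gamma\rho^{D+1}).$$

*Proof.* Multiply by $\chi(\|a\|/\rho)\chi(\|b\|/\rho)$ and expand in a Fourier series on a cube of side $6\rho$. Integration by parts bounds the coefficient at $k\in\mathbb Z^D$ by $O_D(\Gamma\rho^{D+1}(1+|k|)^{-D-1})$. Write each mode as a combination of products of sines and cosines. $\square$
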